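\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Approximated Structured Prediction Needs\\ Exponentially Many Features to Learn a Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note proves a lower bound for the approximated structured prediction program of Hazan and Urtasun \cite{HU,HUnips}. Their algorithm reaches the optimum whenever the temperature and the counting numbers are positive (\cite{HU}, Claim 2). We show that this optimum can predict at chance level on a chain with three labels, with unlimited data and a correctly specified model.

We construct conditional random fields of length $n$ that share $O(n)$ features and that maximum likelihood learns with error near $0$. With positive counting numbers, the learned beliefs almost ignore the input and the error is near $1/2$. This holds for every positive temperature, every weight of the Hamming loss and every $\ell_p$ regularizer. For most of the models it still holds after adding any $2^{o(n)}$ features, each of which may read the entire input (Theorem \ref{thm:main}). The result is tight in two senses (Claim \ref{claim:tight}). First, $2^{O(n)}$ features suffice. Second, when nonnegative amounts are added to the exact (Bethe) counting numbers, the failure sets in when their total is of constant order, that is, at $\Theta(1/n)$ per vertex.

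Wainwright \cite{W06} showed that the errors of learning and of prediction can partly cancel when both use the same convex approximation. Smooth convex surrogates, suitably decoded, are consistent when the scores are unrestricted functions of the input (cf.\ \cite{NBR}). Our bound says how large a feature space this can require. The closest negative results we know concern fixed features on graphs with cycles, where the relaxation is loose or belief propagation misbehaves \cite{HG,KP}. Here the relaxed polytope is exact, the optimization is solved, and the learner may design its own additional features. That accuracy tends to improve near the Bethe numbers was observed experimentally for inference in \cite{MJGF}. Parities are a standard source of lower bounds for linear predictors (cf.\ \cite{DM,KMS}). A chain model is not a linear predictor and computes parities easily. The new step is to show that the approximated objective charges for this nonlinearity essentially all that it could gain.

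\medskip
We first fix the program. The graph is a path with vertices $v=1,\dots,n$ and edges $\alpha$, and the labels are $0,1,-1$. A feature map $\Phi$ consists of $N$ functions of the form $\sum_v\phi_v(x,y_v)+\sum_\alpha\phi_\alpha(x,y_\alpha)$, with arbitrary dependence on $x$. We write $\theta_x(y)=\theta^\top\Phi(x,y)$ for the score. The task loss is $e_y(\hat y)=\frac{\tau}{n}|\{v:\hat y_v\ne y_v\}|$, with $\tau\ge0$. For a distribution $q$ on labelings and a temperature $\epsilon>0$, let
$$
\tilde H(q)=\beta H(q)+\sum_v c_vH(q_v)+\sum_\alpha c_\alpha H(q_\alpha),
\qquad
A(F)=\max_q\big\{\E_qF+\epsilon\tilde H(q)\big\},
$$
where $\beta,c_v,c_\alpha\ge0$ and $c_0:=\beta+\min_\alpha c_\alpha>0$. By strict concavity, the vertex and edge marginals of the maximizer are unique. Given a set $\mathcal S$ of $M$ independent examples, let $\theta^M$ be a minimizer of
\begin{equation}\label{eq:program}
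\sum_{(x,y)\in\mathcal S}\big(A(\theta_x+e_y)-\theta_x(y)\big)+\frac Cp\|\theta\|_p^p .
\end{equation}
Here $p\ge1$, and $C>0$ may depend on $M$ provided that $C/M\to0$.

On a chain, locally consistent beliefs are the marginals of a distribution (cf.\ \cite{WJ}, Proposition 4.1). Hence for $\beta=0$, program (\ref{eq:program}) is the approximated program of \cite{HU}, Theorem 1, with the messages minimized out.\footnote{The minus sign before the regularizer in that statement is a misprint.} For $\beta=1$ and $c=0$ it is the exact program. In general it has the counting numbers $c_\alpha+\beta$ and $c_v+\beta(1-\deg v)$. We measure the departure from exactness by
$$
D=|c|/\beta\in[0,\infty],\qquad |c|=\sum_vc_v+\sum_\alpha c_\alpha .
$$
Every choice of positive counting numbers is covered by $\beta=0$, and so has $D=\infty$.

To predict on $x$, we take a maximizer $q^M_x$ in $A(\theta^M_x)$ and output a most likely label at each vertex. The \emph{error} is the expected fraction of wrongly labeled vertices on a fresh example. By \emph{learned beliefs} we mean any limit point $(q_x)_x$ of $(q^M_x)_x$ as $M\to\infty$. Our sample spaces are finite, and we work on the almost sure event that the empirical frequencies converge. The population objective is $L(\theta)=\E[A(\theta_x+e_y)-\theta_x(y)]$. The first claim collects standard facts about it.

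\begin{claim}\label{claim:limit}
We have $L(\theta^M)\to\inf L$. If $\tau=0$, the learned beliefs match the moments, $\E_x\E_{q_x}\Phi(x,\cdot)=\E\,\Phi(x,y)$, and
$$\epsilon\,\E\tilde H(q_x)=\inf L\ge\epsilon\,\E\tilde H(P(\cdot\mid x)).$$
\end{claim}
{\bf Proof:} Each term $A(\theta_x+e_y)-\theta_x(y)$ is nonnegative, as the point mass at $y$ shows. So the empirical average $\hat L$ lies within a factor $1\pm o(1)$ of $L$, uniformly in $\theta$. Comparing $\theta^M$ in (\ref{eq:program}) with an arbitrary fixed $\theta$ gives $L(\theta^M)\to\inf L$ and $\frac CM\|\theta^M\|_p^p\to0$.

Let $\tau=0$. By Danskin's theorem, $\nabla\hat L$ is the difference between the predicted and the empirical moments. The optimality conditions give $|\partial_i\hat L|\le\frac CM(1+|\theta_i|^p)$ and $\theta^\top\nabla\hat L=-\frac CM\|\theta\|_p^p$ at $\theta^M$, and both tend to zero. The first proves moment matching. The second proves the equality, since $\hat L-\theta^\top\nabla\hat L$ is the empirical average of $\epsilon\tilde H(q^M_x)$. For the inequality, take $q=P(\cdot\mid x)$ in $A(\theta_x)$. \eop

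We now define the models. Fix $0<\eta\le1/10$ and put $\delta=\eta^8/10$. Let $m$ be the least positive integer for which the number $\sigma\in(0,1)$ defined by
$$
\Big(\frac{1+\sigma^2}{1-\sigma^2}\Big)^m=\frac{(1-\eta)(1-2\eta)}{2\eta^2}
$$
is at most $\delta$. The input $x$ is uniform on $\{\pm1\}^k$. The chain consists of $m$ \emph{blocks}, each followed by a \emph{gap} of $\lceil1/\delta\rceil(k+1)$ vertices. Block $j$ carries the labels $y_{j,0},\dots,y_{j,k}$. Thus $n=\Theta(k)$ for fixed $\eta$, and at most $\delta n$ vertices lie in blocks. For a nonempty $T\subseteq\{1,\dots,k\}$, let $\nu_T(x,y)$ be the total number of
\begin{enumerate}
\item[(i)] edges that join the label $0$ to a nonzero label,
\item[(ii)] gap vertices with label $-1$,
\item[(iii)] block edges with $y_{j,i-1}y_{j,i}=-x_i$ and $i\in T$, or with $y_{j,i-1}y_{j,i}=-1$ and $i\notin T$.
\end{enumerate}
For $B\in(0,\infty]$ the model is
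$$
P_T^B(y\mid x)\propto\exp\Big(b_0\,y_n^2+\operatorname{artanh}(\sigma)\sum_j(y_{j,0}+y_{j,k})-B\,\nu_T(x,y)\Big),
$$
where $B=\infty$ forbids (i)--(iii), and $b_0$ is chosen below. All these models are log-linear in the same $2k+3$ \emph{basic features}. These are $y_n^2$, the sum $\sum_j(y_{j,0}+y_{j,k})$, the count of (i) and (ii), and for each $i$ the two counts $|\{j:y_{j,i-1}y_{j,i}=-x_i\}|$ and $|\{j:y_{j,i-1}y_{j,i}=-1\}|$.

Call $y$ \emph{valid} for $x$ if $\nu_T(x,y)=0$, and write $\chi_T(x)=\prod_{i\in T}x_i$ and $z=y_n^2$. The valid labelings are the zero labeling $\mathbf 0$ and, for each $s\in\{\pm1\}^m$, one nowhere zero labeling $y^s$ with $y_{j,0}=s_j$ and $y_{j,k}=s_j\chi_T(x)$. Up to a constant factor, the weight of $y^s$ is $\prod_j(1+\sigma s_j)(1+\sigma s_j\chi_T)$. So under $P_T^\infty$ the odds of $z=1$ are proportional to $(1+\sigma^2\chi_T)^m$. We choose $b_0$ so that $P(z=1\mid x)=\eta$ when $\chi_T=-1$. By the choice of $\sigma$, this probability is $1-2\eta$ when $\chi_T=1$. With $\bar p=(1-\eta)/2$ we obtain
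\begin{equation}\label{eq:model}
P(z=1\mid x)=\bar p+\frac{1-3\eta}{2}\chi_T(x),
\qquad
\E[s_j\mid x,z=1]=\frac{\sigma(1+\chi_T)}{1+\sigma^2\chi_T}\in[0,2\delta].
\end{equation}
Predicting $(1+\chi_T)/2$ at every vertex has error at most $3\eta/2+\delta$, so the Bayes error is below $2\eta$.

Each block supplies a little evidence about $z$, which appears when $s_j$ is summed out. The exact program adds these $m$ pieces of evidence. Positive counting numbers count the entropy of $z$ again in every block, and so they average the pieces. The next lemma is the precise form of this observation.

Multiplying $\theta,\epsilon,\tau$ by a common factor rescales $L$ and preserves the beliefs. We may therefore assume that $t+\tau=1$, where $t=\epsilon(\beta+|c|)$. Let $w_j>0$ be $\beta$ plus the sum of $c$ over the vertices and edges that meet block $j$, and let $\omega=\epsilon\ln2\sum_jw_j$. If $D\ge m$, then $\sum_jw_j\le m\beta+|c|\le2|c|$, and hence $\omega\le2\ln2$. Let $h$ be the binary entropy, and define
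$$
\psi(\gamma)=\max_{0\le u\le1}\{u\gamma+t\,h(u)\}=t\ln(1+e^{\gamma/t}),\qquad
\Lambda_0(\gamma)=\psi(\tau+\gamma),\qquad \Lambda_1(\gamma)=\psi(\tau-\gamma).
$$
Let $g_0$ minimize $\bar\Lambda=(1-\bar p)\Lambda_0+\bar p\Lambda_1$, and put $J_0=\bar\Lambda(g_0)$. Note that $J_0\le\psi(\tau)\le1$.

\begin{lemma}\label{lemma:reduce}
Let the span of $\Phi$ contain the basic features. There is a space $V$ of functions on $\{\pm1\}^k$, which depends only on $\Phi$, contains the constants and has dimension at most $(k+1)N+1$, with the following property. If $D\ge m$ and $(q_x)$ are beliefs learned from $P_T^\infty$, then there are $f\in V$ and a function $r\ge0$ such that $g=f+r$ satisfies
$$q_{x,v}(0)=1-\psi'(g(x))\quad\text{for all }x,v.$$
Moreover, $J=\E[\Lambda_z(g(x))+z\,r(x)]$ satisfies
$$
J\le J_0+7\delta,\qquad \E|f|\le2/\eta,\qquad \inf L\ge J+\bar p\,\omega-6\delta .
$$
\end{lemma}
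{\bf Proof:} Let $A^\circ$ and $L^\circ$ be defined like $A$ and $L$, with $q$ restricted to valid labelings. We first compute these, and then show that the restriction is harmless.

No vertex or edge meets two blocks. So for every $\theta$ there are functions $f,a_1,\dots,a_m$ with
$$
\theta_x(y^s)-\theta_x(\mathbf 0)=f(x)-\omega+\sum_ja_j(x)s_j .
$$
Here $f-\omega$ is the average of the left side over uniform $s$. Under this average, the labels of the $i$-th edge of a block are uniform on $\pm(1,x_i)$ if $i\in T$, and on $\pm(1,1)$ otherwise. The distributions on the other edges and on the vertices do not depend on $T$. Each feature therefore contributes a multiple of a function $F_0+\sum_{i\in T}F_i$, where $F_0,\dots,F_k$ do not depend on $T$. These functions and the constants span $V$.

Suppose that $q$ gives mass $1-u$ to $\mathbf 0$ and mass $u\,\pi(s)$ to $y^s$. The label of any vertex or edge determines $z$. Given $z=1$, it is equivalent to $s_j$ if the vertex or edge meets block $j$, and it is constant if it meets no block. Hence
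\begin{equation}\label{eq:entropy}
\epsilon\tilde H(q)\le t\,h(u)+u\sum_j\epsilon w_jH(\pi_j),
\end{equation}
with equality when $\pi$ is a product. Define
$$
r=\sum_j\epsilon w_j\ln\cosh\frac{a_j}{\epsilon w_j},\qquad g=f+r,
\qquad\text{so that}\qquad r\ge0,\quad\sum_j|a_j|\le r+\omega .
$$
Maximizing over $\pi$ and then over $u$ gives $A^\circ(\theta_x)=\theta_x(\mathbf 0)+\psi(g)$, and every maximizer has $u=\psi'(g)$.

The loss $e_{\mathbf 0}$ adds $\tau$ to every $y^s$. The loss $e_{y^s}$ adds $\tau$ to $\mathbf 0$, and between $0$ and $\delta$ to the other valid labelings. Using $\psi(\gamma)=\gamma+\psi(-\gamma)$, we get
\begin{align*}
A^\circ(\theta_x+e_{\mathbf 0})-\theta_x(\mathbf 0)&=\Lambda_0(g),\\
A^\circ(\theta_x+e_{y^s})-\theta_x(y^s)&\in\Lambda_1(g)+r+\omega-\textstyle\sum_ja_js_j+[0,\delta].
\end{align*}
Write $J(\theta)=\E[\Lambda_z(g)+zr]$. By (\ref{eq:model}), $\E[z\sum_ja_js_j]\le2\delta\,\E[z(r+\omega)]\le2\delta(J(\theta)+1)$. On the other hand, a multiple of the feature $y_n^2$ achieves $f\equiv g_0$ and $a_j\equiv0$. Therefore
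\begin{equation}\label{eq:sandwich}
L^\circ(\theta)\ge\bar p\,\omega+(1-2\delta)J(\theta)-2\delta,
\qquad
\inf L^\circ\le\bar p\,\omega+J_0+\delta .
\end{equation}
Both values of $z$ have conditional probability at least $\eta$, and $\Lambda_0(g)+\Lambda_1(g)\ge|g|$. So we also have
\begin{equation}\label{eq:coercive}
\eta\,\E[\,|g|+r\,]\le J(\theta).
\end{equation}

We now remove the restriction. Clearly $L\ge L^\circ$. Subtracting a growing multiple of $\nu_T$ from the score leaves $L^\circ$ unchanged and makes $L$ converge to $L^\circ$. Since $\nu_T$ is in the span of $\Phi$, we get $\inf L=\inf L^\circ$. By Claim \ref{claim:limit}, along $\theta^M$ we have $L^\circ\to\inf L$ and $L-L^\circ\to0$. Every pair $(x,\mathbf 0)$ has positive probability, so
\begin{equation}\label{eq:gap}
A(\theta^M_x+e_{\mathbf 0})-A^\circ(\theta^M_x+e_{\mathbf 0})\to0\quad\text{for every }x.
\end{equation}
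By (\ref{eq:sandwich}) and (\ref{eq:coercive}), the functions $f,r,a_j$ stay bounded. Pass to a subsequence along which they converge and $q^M_x\to q_x$. Their limits satisfy $(1-2\delta)J\le J_0+3\delta$, so $J\le2$. The three asserted inequalities now follow from (\ref{eq:sandwich}) and (\ref{eq:coercive}).

It remains to identify $q_x$. Fix $x$ and shift the scores so that $\theta^M_x(\mathbf 0)=0$. The valid scores then converge. Let $y$ be invalid. On some edge, $y$ has a pair of labels that no valid labeling has. Let $q^\circ$ attain $A^\circ(\theta^M_x+e_{\mathbf 0})$, and mix it with the point mass at $y$, using the weights $1-\rho$ and $\rho$. The mixture has $\tilde H\ge(1-\rho)\tilde H(q^\circ)+c_0\,\rho\ln(1/\rho)$. So the difference in (\ref{eq:gap}) is at least
$$
\rho\,\big(\theta^M_x(y)+\epsilon c_0\ln(1/\rho)-A^\circ(\theta^M_x+e_{\mathbf 0})\big),
$$
and the last term is bounded. Letting $M\to\infty$ and then $\rho\to0$ shows that $\theta^M_x(y)\to-\infty$.

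The expected score under $q^M_x$ is bounded below, because $A(\theta^M_x)\ge0$ and $\tilde H$ is bounded. Hence $q_x$ is supported on valid labelings. The invalid labelings eventually contribute a nonpositive amount to this expected score, and $A\ge A^\circ$. So $q_x$ attains $A^\circ$ for the limiting scores, and its mass on the nonzero labelings is $\psi'(g(x))$. \eop

The next lemma says that, outside a small set of inputs, a space of low dimension is nearly uncorrelated with most parities. Only the $L_1$ norm of $f$ is available to us, so we use the change of density of Lewis \cite{Lewis}.

\begin{lemma}\label{lemma:parity}
Let $V$ be a $d$-dimensional space of functions on $\{\pm1\}^k$. There is a set $G$ of probability at least $1-\delta$ such that all but at most $d^2/\delta^3$ sets $T$ satisfy
$$|\E[1_Gf\chi_T]|\le\delta\,\E|f|\quad\text{for every }f\in V.$$
\end{lemma}
{\bf Proof:} For a basis $f_1,\dots,f_d$ write $F=(\sum_if_i^2)^{1/2}$, and ignore the points where all of $V$ vanishes. Among the bases with $\E F=d$, take one whose determinant with respect to a fixed basis is maximal. The Lagrange condition says that the matrix $\E[f_if_j/F]$ is a multiple of the identity. Its trace is $d$, so it is the identity. For $f=\sum_i\gamma_if_i$ we get
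$$\|\gamma\|_2^2=\E[f^2/F]\le\|\gamma\|_2\,\E|f|,$$
and thus $\|\gamma\|_2\le\E|f|$. The set $G=\{F\le d/\delta\}$ has probability at least $1-\delta$. By Parseval's identity,
$$
\sum_T\sum_i\big(\E[1_Gf_i\chi_T]\big)^2=\E[1_GF^2]\le d^2/\delta .
$$
The inner sum exceeds $\delta^2$ for at most $d^2/\delta^3$ sets $T$. For the others, apply the Cauchy--Schwarz inequality. \eop

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1/10]$ there is a constant $K$ such that the following holds for all $k$. Let $\Phi$ be any $N$ features whose span contains the basic features. Let $T$ be any nonempty set outside a list of at most $Kk^2N^2$ exceptions, which depends only on $\Phi$. Train on $P_T^\infty$ with any $\epsilon>0$, $\tau\ge0$, $p$, $C$ and any counting numbers with $D\ge K$, in particular any positive ones.

Then there is a number $b$ such that, for all but an $\eta$ fraction of the inputs, the learned beliefs satisfy
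$$
q_{x,v}(0)>\tfrac12\qquad\text{and}\qquad|q_{x,v}(0)-b|\le\eta\qquad\text{at every vertex }v.
$$
As $M\to\infty$, the error has limit inferior at least $\frac12-2\eta$, while the Bayes error is at most $2\eta$. Doing better on all $2^k-1$ models requires $N=\Omega(2^{k/2}/k)=2^{\Omega(n)}$ features.
\end{theorem}
{\bf Proof:} Take $K\ge m$. The exceptions are those of Lemma \ref{lemma:parity} for the space $V$ of Lemma \ref{lemma:reduce}. There are at most $((k+1)N+1)^2/\delta^3\le Kk^2N^2$ of them. For any other $T$, we show that $g(x)$ is close to the constant $g_0$ for most $x$.

We begin by locating $g_0$. Since $J_0\le1$ and $1-\bar p\ge\bar p\ge1/3$, we have $|g_0|\le\max_z\Lambda_z(g_0)\le3$. Also
\begin{equation}\label{eq:curv}
\psi''(\gamma)=\frac1{4t\cosh^2(\gamma/2t)}\le\frac1{4t+\gamma^2/t}\le\frac1{4\max(t,|\gamma|)} .
\end{equation}
For $|\gamma|\le1/2$ we have $t+|\tau\pm\gamma|\ge1/2$, and so $\bar\Lambda''(\gamma)\le1$. Since $\bar\Lambda'(0)=\eta\,\psi'(\tau)\ge\eta/2$, it follows that $g_0\le-\eta/2$.

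Let $\xi_z=\Lambda_z'(g_0)$, so that $0<\xi_0<1$ and $-1<\xi_1<-1/2$. The equation $\bar\Lambda'(g_0)=0$ gives $\xi_0=\frac{1-\eta}{1+\eta}|\xi_1|\in[\eta,1-\eta]$. By convexity, the remainders
$$R_z(\gamma)=\Lambda_z(\gamma)-\Lambda_z(g_0)-\xi_z(\gamma-g_0)$$
are nonnegative. Since $t\le1$, the power mean inequality gives
$$
R_0(g_0+\Delta)=t\ln(1-\xi_0+\xi_0e^{\Delta/t})-\xi_0\Delta\ \ge\ \ln(1-\xi_0+\xi_0e^{\Delta})-\xi_0\Delta .
$$
The right side is convex, and it vanishes at $0$ together with its derivative. For $|\Delta|\le\eta^2$ its second derivative is at least $\xi_0(1-\xi_0)e^{-|\Delta|}\ge\eta/2$. So it is at least $\eta^5/4$ whenever $|\Delta|\ge\eta^2$. As $P(z=0\mid x)\ge2\eta$,
\begin{equation}\label{eq:remainder}
\E[R_z(g(x))\mid x]\ge\eta^6/2\qquad\text{whenever }|g(x)-g_0|\ge\eta^2 .
\end{equation}

The main point is that the nonlinear part $r$ of $g=f+r$ costs at least as much as it gains. Indeed $(\xi_z+z)r\ge0$ for both values of $z$, and therefore
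$$
\Lambda_z(g)+zr-\Lambda_z(g_0)\ \ge\ R_z(g)+\xi_z\,(f-g_0).
$$
We use this inequality on $G$. Outside $G$ we bound its left side below by $-3$. By (\ref{eq:model}) and $\bar\Lambda'(g_0)=0$,
$$\E[\xi_z\mid x]=(\xi_1-\xi_0)\frac{1-3\eta}2\,\chi_T(x),$$
and the coefficient of $\chi_T$ is at most $1$ in absolute value. The function $f-g_0$ belongs to $V$ and has $\E|f-g_0|\le2/\eta+3$. Lemma \ref{lemma:parity} now yields
\begin{equation}\label{eq:key}
J-J_0\ \ge\ \E[1_GR_z(g)]-\delta(2/\eta+3)-3\delta\ \ge\ \E[1_GR_z(g)]-3\delta/\eta .
\end{equation}
Since $J\le J_0+7\delta$, we get $\E[1_GR_z(g)]\le4\delta/\eta$. By (\ref{eq:remainder}),
$$P(|g-g_0|\ge\eta^2)\le\delta+8\delta/\eta^7\le\eta .$$

For every other input, both $g(x)$ and $g_0$ are at most $-\eta/4$. Hence $\psi'(g(x))<1/2$, and (\ref{eq:curv}) gives $|\psi'(g(x))-\psi'(g_0)|\le\eta$. This proves the statement about the beliefs, with $b=1-\psi'(g_0)$. Along any subsequence on which the beliefs converge, the prediction on these inputs is eventually $\mathbf 0$. It is wrong at every vertex when $z=1$, so the error is eventually at least $\bar p-\eta\ge\frac12-2\eta$. \eop

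Predicting with a labeling of highest score fails on the same inputs. The invalid scores tend to $-\infty$, and $\theta_x(y^s)-\theta_x(\mathbf 0)\le g(x)<0$. Entropies of larger regions do not help either. We may add to $\tilde H$ nonnegative multiples of the entropies of any intervals no longer than a gap, which has $\Omega(n)$ vertices, and count their coefficients in $|c|$ and $w_j$. No such interval meets two blocks, so the proof is unchanged.

The models $P_T^\infty$ have forbidden transitions. For the log-loss, strictly positive models with logarithmic weights are just as hard.

\begin{claim}\label{claim:finite}
Let $\tau=0$. After enlarging $K$, Theorem \ref{thm:main} also holds for $P_T^B$ whenever $B\ge K\ln n$, with the same exceptions $T$.
\end{claim}
{\bf Proof:} Read a labeling from left to right. Apart from the first label of each block, every label is determined by its predecessor, unless that vertex or its incoming edge is counted in $\nu_T$. So at most $3^m(3n)^i$ labelings have $\nu_T=i$. The other factors in their weights are bounded in terms of $\eta$, and $\mathbf 0$ has weight $1$. For large $K$ we therefore have $\E[\nu_T\mid x]\le\zeta:=n^{-4}$ under $P_T^B$. Note that $n\ge1/\delta$. Conditioned on validity, $P_T^B(\cdot\mid x)$ is $P_T^\infty(\cdot\mid x)$. In particular the Bayes error is at most $3\eta/2+\delta+\zeta\le2\eta$.

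Since $\tau=0$, we have $t=1$ and $J_0=h(\bar p)$. Put $\Gamma(u)=h(u)+u\omega\le3$, and let $L_B$ and $L_\infty$ be the two population objectives. Lemma \ref{lemma:reduce} and (\ref{eq:key}) give $\inf L_\infty\ge\Gamma(\bar p)-4\delta/\eta$. The terms of the objective are nonnegative, so $L_B\ge(1-\zeta)L_\infty$. By Claim \ref{claim:limit}, the beliefs learned from $P_T^B$ satisfy
\begin{equation}\label{eq:high}
\epsilon\,\E\tilde H(q_x)\ge\Gamma(\bar p)-4\delta/\eta-3\zeta .
\end{equation}

Let $\mu_x$ be the mass of $q_x$ on invalid labelings, and let $u_x$ be its mass on the labelings $y^s$. Matching the moments of $\nu_T$ and $y_n^2$ gives $\E\mu_x\le\zeta$ and $|\E u_x-\bar p|\le2\zeta$. By the chain rule, moving the invalid mass to $\mathbf 0$ lowers each entropy in $\tilde H$ by at most $h(\mu_x)+\mu_xn\ln3$. With (\ref{eq:entropy}), $\Gamma''\le-4$ and $|\Gamma'(\bar p)|\le2$, this gives
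$$
\epsilon\,\E\tilde H(q_x)\le\E\,\Gamma(u_x)+h(\zeta)+\zeta n\ln3\le\Gamma(\bar p)+4\zeta-2\,\E(u_x-\bar p)^2+\delta .
$$
Comparing with (\ref{eq:high}), we find $\E(u_x-\bar p)^2\le3\delta/\eta$. By Markov's inequality, $|u_x-\bar p|<\eta/4$ and $\mu_x<\eta/4$ outside a fraction $48\delta/\eta^3+4\zeta/\eta\le\eta$ of the inputs. Where both hold, $|q_{x,v}(0)-\frac{1+\eta}2|<\frac\eta2$ at every vertex. The error is then eventually at least $\bar p-\zeta-\eta\ge\frac12-2\eta$. \eop

Finally, both hypotheses of Theorem \ref{thm:main}, on $D$ and on $N$, are of the right order. This follows from the usual maximum entropy argument.

\begin{claim}\label{claim:tight}
Let $\tau=0$, let the span of $\Phi$ contain the basic features, and train on any $P_T^B$. As $M\to\infty$, the error exceeds the Bayes error by at most $\sqrt{2D\ln9}+o(1)$. If $\Phi$ also contains the $3n2^k$ indicators of the events $\{x=x',\,y_v=a\}$, then the error tends to the Bayes error for every $D$.
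\end{claim}
{\bf Proof:} Write $P_x=P_T^B(\cdot\mid x)$. The excess error at the vertex $v$ on the input $x$ is at most $\|q^M_{x,v}-P_{x,v}\|_1$, so it suffices to bound this distance for the learned beliefs. If the indicators are present, moment matching gives $q_{x,v}=P_{x,v}$.

For the first statement we may assume that $\beta>0$. If $B=\infty$, matching the moment of $\nu_T$ shows that $q_x$ is supported on valid labelings. On the support of $P_x$, the function $\ln P_x(y)$ is a fixed combination of features plus a function of $x$. Moment matching therefore gives $\E\,\mathrm{KL}(q_x\|P_x)=\E[H(P_x)-H(q_x)]$. By Claim \ref{claim:limit}, $\E\tilde H(q_x)\ge\E\tilde H(P_x)$. Since $0\le\tilde H-\beta H\le|c|\ln9$, we get $\E\,\mathrm{KL}(q_x\|P_x)\le D\ln9$. The inequalities of Pinsker and Jensen finish the proof. \eop

For example, give every edge the counting number $1$ and every vertex the counting number $1-\deg v+\kappa$, so that $D=\kappa n$. If $\kappa\le\eta^2/n$, the $2k+3$ basic features learn the models of Theorem \ref{thm:main} to error $5\eta$. If $\kappa\ge K/n$, the number of features needed to beat the error $\frac12-2\eta$ on all of them is $2^{\Theta(n)}$. The guarantee of convergence to the optimum in \cite{HU} requires $\kappa>1$.

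The lower bound concerns the minimizers of (\ref{eq:program}), and good parameters do exist. For large $a$, the score $a\sum_j(y_{j,0}+y_{j,k})-am\,y_n^2-a^2\nu_T$ predicts with error at most $2\eta$ on $P_T^\infty$, for any fixed temperature and counting numbers. So the theorem does not apply to methods that fit the approximate marginals directly (cf.\ \cite{Domke}). It also does not cover $\epsilon=0$ exactly, or feature maps whose span omits some of the basic features.

\end{document}
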